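# Direction-Independent Second-Order Conditions for Problems with $C^{1,1}$ Data: The Optimal Dilation of the Generalized Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a local minimum of a program with $C^{1,1}$ data, the theorem of Hiriart-Urruty, Strodiot and Nguyen gives, for each tangent direction, a matrix in the generalized Hessian $\mathcal H$ of the Lagrangian that is nonnegative in that direction. We show that one matrix $A_1+\kappa_k(A_1-A_2)$, with $A_1,A_2\in\mathcal H$, serves all the directions of a cone, provided that they are tangent along a common sequence of step sizes. Here $k$ is the dimension of the cone modulo its lineality space. If the active gradients are linearly independent, the cone may be the whole critical cone, and $k$ is the number of active inequalities with zero multiplier. The best constants over all such cones, in any number of variables, satisfy $\kappa_0=\kappa_1=0$, $\kappa_2=2/\sqrt3-1$ and $\kappa_k\sim k/(2\log k)$. This asymptotic value is already needed for the constraints $x\ge0$. We also characterize the sets $\mathcal H$ that can occur with a given closed cone, and show that the tangency assumption cannot be omitted.

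## 1. Introduction

For a mathematical program with $C^2$ data, the second-order necessary condition concerns one matrix: the Hessian of the Lagrangian is nonnegative on a cone of tangent directions. When the gradients of the data are only locally Lipschitz, the Hessian gives way to a compact convex set $\mathcal H$ of symmetric matrices, the generalized Hessian. Hiriart-Urruty, Strodiot and Nguyen [9, Thm. 3.2] proved that, at a local minimum and for every Kuhn-Tucker multiplier,

$$\text{for each } d\in T_\lambda \text{ there is } A\in\mathcal H \text{ with } \langle Ad,d\rangle\ge0, \tag{1.1}$$

where $T_\lambda$ is the tangent cone recalled in Sect. 3. The matrix changes with the direction. They asked, for unconstrained problems, whether this can be avoided [9, Remark 3.2].

Condition (1.1) has since been extended to infinite dimensions [6, 16]. It has also been refined by means of other directional derivatives [15] and of limiting second-order subdifferentials [2, 5, 10, 14]; the closest statement of the last kind is [2, Thm. 3.5]. These conditions still examine one direction at a time. Without constraints, the question of [9] has a positive answer by Jensen's lemma ([13], [7, Lemma A.3]), which yields a positive semidefinite limit of Hessians at a local minimum; see also [3] for the relation between generalized Hessians and subjets. We make no claim to that case. We know of no published result that provides one matrix on a general critical cone.

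Our aim is to exchange the two quantifiers in (1.1) and to find the cost of the exchange. We consider cones $K$ whose directions are tangent along one sequence of step sizes. Under linear independence of the active gradients, all of $T_\lambda$ is such a cone. In general no element of $\mathcal H$ is nonnegative on $K$, but we prove that some element of

$$\mathcal H+\kappa_k(\mathcal H-\mathcal H)$$

is. The constant depends only on the dimension $k$ of $K$ modulo its lineality space. For a ray it is zero, and we recover the inequality in (1.1). For every $k$ it is the best constant valid for all such cones, and it is equivalent to $k/(2\log k)$ as $k\to\infty$.

We derive this result from a necessary condition that is the strongest one expressible through $\mathcal H$ and $K$ alone. We also show that some tangency assumption is unavoidable: if only $\mathcal H$ and $T_\lambda$ are known, nothing beyond (1.1) can be asserted.

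Sect. 2 defines the constants $\kappa_k$ by an extremal problem for homogeneous functions and evaluates them. Sect. 3 contains the optimality conditions and the proofs of their sharpness.

Several tools are borrowed. Averaging over dilations to obtain a homogeneous function is familiar from renorming theory [8]. Lemma 2.2 uses the truncated second moment method of Gaussian signal detection [1, 11], where the threshold $\sqrt{2\log n}$ is classical for orthogonal signals. Slowly varying Hessians are a standard source of examples in elliptic regularity, and Lipschitz mappings with a prescribed generalized Jacobian were constructed in [4].

## 2. Homogeneous $C^{1,1}$ Functions and the Dilation Constants

We write $|\cdot|$ for the Euclidean norm, $(e_i)$ for the canonical basis, and $\langle A,B\rangle=\operatorname{tr}AB$ for symmetric matrices. Cones contain the origin and need not be convex. A symmetric matrix $A$ is *copositive on* a cone $K$ if $\langle Ad,d\rangle\ge0$ for all $d\in K$.

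For $u\in C^{1,1}$, the generalized Hessian $\partial^2u(x)$ is the convex hull of the limits of $\nabla^2u(x_j)$, where $x_j\to x$ through points of twice differentiability [9]. We shall use the following standard fact.

(M) If $\nabla^2u$ belongs almost everywhere on an open set to a closed convex set $\mathcal C$, then the Hessians of the mollifications of $u$ belong to $\mathcal C$. These Hessians converge to $\nabla^2u(x)$ wherever it exists, so $\partial^2u(x)\subset\mathcal C$ throughout the open set.

### 2.1. *Definition of the Constants $\kappa_n$*

Let $\mathcal Q_n$ be the space of functions $u\in C^{1,1}(\mathbb R^n)$ with $u(tx)=t^2u(x)$ for $t\ge0$. Their gradients are globally Lipschitz, and every $C^{1,1}$ function on the unit sphere extends to an element of $\mathcal Q_n$. By a *frame* of $\mathbb R^n$ we mean a finite family of nonzero vectors $d_i$ with $\sum_i d_id_i^T=I$.

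**Definition 2.1.** For $n\ge1$, $\kappa_n$ is the smallest $\kappa\ge0$ such that

$$2\sum_i u(d_i)\le\beta+\kappa(\beta-\alpha) \tag{2.1}$$

for every frame $(d_i)$ of $\mathbb R^n$, all reals $\alpha\le\beta$, and every $u\in\mathcal Q_n$ with $\alpha\le\Delta u\le\beta$ almost everywhere. We put $\kappa_0=0$.

The sequence $(\kappa_n)$ is nondecreasing: regard $u\in\mathcal Q_n$ as a function on $\mathbb R^{n+1}$ and add $e_{n+1}$ to the frame.

It suffices to test (2.1) on *reduced* frames, those for which the matrices $d_id_i^T$ are linearly independent. Indeed, maximize $\sum c_iu(d_i)$ over the polytope $\{c\ge0\mid\sum c_id_id_i^T=I\}$. At a maximizing vertex, the nonzero vectors $\sqrt{c_i}\,d_i$ form a reduced frame.

**Theorem 2.1.** *We have $\kappa_1=0$, $\kappa_2=2/\sqrt3-1$, $\kappa_n\le n+3\sqrt n$ for all $n$, and*

$$\kappa_n\sim\frac{n}{2\log n}\qquad(n\to\infty).$$

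*Moreover, for each $\varepsilon>0$ and all large $n$, there is $u\in\mathcal Q_n$ with*

$$0\le\Delta u\le1,\qquad 2\sum_{i=1}^nu(e_i)\ge(1-\varepsilon)\frac n{2\log n}. \tag{2.2}$$

The order of growth can be seen on a familiar function.

*Example 2.1.* Let $u(x)=\|x\|_q^2$ with $q\ge2$. Convexity and Hölder's inequality give $0\le\Delta u\le2(q-1)n^{2/q}$, while $2\sum u(e_i)=2n$. For $n\ge3$, the choice $q=2\log n$ shows that $1+\kappa_n\ge n/(2e\log n)$.

The rest of this section proves Thm. 2.1.

### 2.2. *Dimensions One and Two*

If $n=1$, then $u''$ is constant on each half-line. Hence $2u(d)\le\beta d^2$, and $\kappa_1=0$.

Let $n=2$. In polar coordinates $u=|x|^2v(\theta)$ and $\Delta u=v''+4v$. Fix a reduced frame with polar angles $\theta_i$. Suppose that $\psi$ is continuous on the circle, solves $\psi''+4\psi=0$ between the $\theta_i$, and has positive integral. Integration by parts gives numbers $m_i$, independent of $u$, with

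$$\frac{\int\psi\,\Delta u\,d\theta}{\int\psi\,d\theta}=2\sum_im_iu(d_i). \tag{2.3}$$

Taking $u$ quadratic shows that $\sum m_id_id_i^T=I$, so every $m_i$ equals $1$. Thus (2.1) holds for this frame with $1+\kappa=\int\psi^+/\int\psi$.

The frame has two or three vectors, no two of them parallel. If it has two, they are orthogonal. We take $\psi=|\sin2(\theta-\theta_1)|$ on the quarter circle between them and $\psi=0$ elsewhere, and obtain $\kappa=0$.

If it has three, then $\sum|d_i|^2(\cos2\theta_i,\sin2\theta_i)=0$. Hence the lines $\mathbb Rd_i$ divide a half turn into angles $b_1,b_2,b_3\in\,]0,\pi/2[$. There are two possible positions for the three rays.

In the first, two of the arcs between the rays are shorter than $\pi/2$. Take $\psi=0$ on the third arc and $\psi=1$ at the middle ray. The resulting solution is nonnegative, so again $\kappa=0$.

In the second, the arcs have lengths $\pi-b_j$. On the arc with midpoint $\bar\theta_j$, take $\psi=\cos2(\theta-\bar\theta_j)/\cos b_j$, which equals $-1$ at both ends. Then

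$$\int\psi=\sum_j\tan b_j,\qquad\int\psi^+=\sum_j\frac1{\cos b_j}.$$

Put $w_j=\tan b_j/\sum_l\tan b_l$. Since $\sum b_l=\pi$, we have $\sum\tan b_l=\prod\tan b_l$. Therefore $w_1=\cot b_2\cot b_3$ and $w_1\cot^2b_1=w_2w_3$, and likewise cyclically. By the Cauchy-Schwarz inequality,

$$\Big(\frac{\int\psi^+}{\int\psi}\Big)^2=\Big(\sum_j\frac{w_j}{\sin b_j}\Big)^2\le\sum_jw_j(1+\cot^2b_j)=1+\sum_{j<l}w_jw_l\le\frac43 .$$

So $\kappa_2\le2/\sqrt3-1$.

Equality holds in the last display for three vectors of equal length at mutual angles $2\pi/3$, and $\psi$ then has period $2\pi/3$. Approximate the indicator function of $\{\psi>0\}$ in $L^1$ by smooth functions $\omega$ of the same period, with $0\le\omega\le1$. Their Fourier frequencies are multiples of $3$, so $v''+4v=\omega$ has a smooth periodic solution. Now (2.3) gives $1+\kappa_2\ge2/\sqrt3$.

### 2.3. *Gaussian Estimates and Large Dimensions*

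Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. In this subsection, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to its law. We recall some standard facts; see [12].

The operator $\mathcal L=\Delta-\langle x,\nabla\rangle$ satisfies $E[(v\,\mathcal Lu)(Z)]=-E\langle\nabla u(Z),\nabla v(Z)\rangle$ when $u,v$ are polynomials or have Lipschitz gradients. The orthonormal Hermite polynomials $H_\nu$ satisfy $\mathcal LH_\nu=-|\nu|H_\nu$, where $|\nu|$ is the degree. For $u\in\mathcal Q_n$, Euler's identity gives $\mathcal Lu=\Delta u-2u$. Hence, for $u,v\in\mathcal Q_n$,

$$E[(v\Delta u)(Z)]=E[(u\Delta v)(Z)],\qquad E[(H_\nu\Delta u)(Z)]=(2-|\nu|)\,E[(H_\nu u)(Z)]. \tag{2.4}$$

For $0\le r<1$, the density of $ry+\sqrt{1-r^2}\,Z$ with respect to the law of $Z$ is given by Mehler's formula

$$M_r(y,x)=(1-r^2)^{-n/2}\exp\frac{2r\langle x,y\rangle-r^2(|x|^2+|y|^2)}{2(1-r^2)}=\sum_\nu r^{|\nu|}H_\nu(y)H_\nu(x).$$

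The series converges in $L^2$ for fixed $y$, and $E[M_r(y,Z)M_r(y',Z)]=M_{r^2}(y,y')$.

Given a frame $(d_i)$, let $Y$ be independent of $Z$ and take the value $\sqrt n\,d_i/|d_i|$ with probability $|d_i|^2/n$. Then

$$|Y|^2=n,\qquad E\,YY^T=I,\qquad|EY|\le1,\qquad E\,u(Y)=\sum_iu(d_i)\quad(u\in\mathcal Q_n).$$

The vector $X_r=rY+\sqrt{1-r^2}\,Z$ has the density

$$q_r=E\,M_r(Y,\cdot)=\sum_{j\ge0}r^jP_j,\qquad P_j=\sum_{|\nu|=j}E[H_\nu(Y)]\,H_\nu .$$

Here $P_0=1$, and the frame condition says exactly that $P_2=0$.

Let $Y'$ be an independent copy of $Y$, and put $c=\langle Y,Y'\rangle/n$ and $s=nr^2/(1-r^4)$. Using $-\log(1-r^4)\le r^4/(1-r^4)$ for the last inequality, we have

$$|c|\le1,\qquad 0\le Ec\le\frac1n,\qquad Ec^2=\frac1n,\qquad M_{r^2}(Y,Y')\le e^{sc}. \tag{2.5}$$

In particular $Ec^j\le1/n$ for all $j\ge1$, so that

$$\|q_r-1\|_2^2\le Ee^{sc}-1\le\frac{e^s-1}n . \tag{2.6}$$

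**Lemma 2.1.** *Let $u\in\mathcal Q_n$ with $\alpha\le\Delta u\le\beta$. Put $\eta(r)=E\,\Delta u(X_r)$ and $r_0=(n+1)^{-1/2}$. Then*

$$\Big|\,2\sum_iu(d_i)-\eta(0)-2\int_{r_0}^1\frac{\eta(0)-\eta(r)}{r^3}\,dr\Big|\le3\sqrt n\,(\beta-\alpha). \tag{2.7}$$

*Proof.* Let $\eta_j=E[(P_j\Delta u)(Z)]$ and $\phi(r)=E\,u(X_r)$. Since $P_2=0$, (2.4) gives, for $0\le r<1$,

$$\eta(r)=\sum_{j\ne2}\eta_jr^j,\qquad\phi(r)=\sum_{j\ne2}\frac{\eta_j}{2-j}\,r^j .$$

The derivative of $r^{-2}(2\phi(r)-\eta_0)$ is therefore $2r^{-3}(\eta(0)-\eta(r))$. Also $\phi(r)\to\sum u(d_i)$ as $r\to1$, by dominated convergence. So the expression inside the absolute value in (2.7) equals

$$r_0^{-2}(2\phi(r_0)-\eta_0)=2(n+1)\,E[(F\Delta u)(Z)],\qquad F=\sum_{j\ne0,2}\frac{r_0^j}{2-j}P_j .$$

The function $F$ has mean zero, so we may subtract $(\alpha+\beta)/2$ from $\Delta u$. At $r=r_0$ we have $s=(n+1)/(n+2)<1$. Orthogonality and (2.6) give $\|F\|_2\le\|q_{r_0}-1\|_2\le\sqrt{(e-1)/n}$. The result follows from the Cauchy-Schwarz inequality and $(n+1)\sqrt{(e-1)/n}\le3\sqrt n$. □

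Estimate (2.6) makes $q_r$ close to $1$ only while $nr^2$ stays below about $\log n$. A truncation doubles this range, uniformly over all frames.

**Lemma 2.2.** *For each $\varepsilon\in\,]0,1[$ there are $\delta>0$ and $n_0$ such that $\|q_r-1\|_1\le n^{-\delta}$ for every $n\ge n_0$, every frame of $\mathbb R^n$, and every $r\ge0$ with $nr^2\le2(1-\varepsilon)\log n$.*

*Proof.* All estimates below are uniform in $r$ and in the frame. Put $\Lambda=n^{1-\varepsilon/2}$, so that $e^{s/2}\le\Lambda$ for large $n$. Let

$$\bar q=E\min\{M_r(Y,\cdot),\Lambda\},\qquad\tau=\|q_r-\bar q\|_1 .$$

Then $\tau$ is at most the probability that $M_r(Y,X_r)>\Lambda$. We have

$$\log M_r(Y,X_r)=-\frac n2\log(1-r^2)+\frac{r^2}2(n-|Z|^2)+r\sqrt{1-r^2}\,\langle Y,Z\rangle .$$

The first term is at most $(1-\varepsilon)\log n+o(1)$. The second is centered with variance $nr^4/2$, so it exceeds $1$ with probability $O(n^{-1}\log^2n)$. The third is a centered Gaussian variable of variance at most $2\log n$, so it exceeds $\frac\varepsilon4\log n$ with probability at most $n^{-\varepsilon^2/64}$. Hence $\tau=O(n^{-\varepsilon^2/64})$.

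The integral of a product of two truncated densities is at most $\Lambda$. By (2.5) it is also at most $e^{sc}$. We claim that

$$\min\{e^{sc},\Lambda\}\le1+sc+4\Lambda c^2 .$$

This is clear for $c\ge\frac12$. For $c\le\frac12$, the monotonicity of $z\mapsto(e^z-1-z)/z^2$ gives $e^{sc}-1-sc\le4c^2e^{s/2}\le4\Lambda c^2$.

Taking expectations and using (2.5), we obtain $\|\bar q\|_2^2\le1+(s+4\Lambda)/n$. Since $\bar q$ has mean $1-\tau$,

$$\|q_r-1\|_1\le\tau+\|\bar q-1\|_2\le\tau+\Big(\frac{s+4\Lambda}n+2\tau\Big)^{1/2}.$$

The right side is bounded by a negative power of $n$ for large $n$. □

*End of the proof of Thm. 2.1. Upper bounds.* We have $\eta(0)\le\beta$, $\eta(0)-\eta(r)\le\beta-\alpha$ and $2\int_{r_0}^1r^{-3}dr=n$. So Lemma 2.1 gives $\kappa_n\le n+3\sqrt n$.

Now let $\rho^2=2(1-\varepsilon)(\log n)/n$ with $n$ large. For $r\le\rho$, Lemma 2.2 gives $|\eta(0)-\eta(r)|\le(\beta-\alpha)n^{-\delta}$. Splitting the integral in (2.7) at $\rho$, we find

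$$\kappa_n\le\rho^{-2}+n^{1-\delta}+3\sqrt n .$$

As $\varepsilon$ is arbitrary, $\limsup\kappa_n(2\log n)/n\le1$.

*Lower bound.* It remains to prove (2.2), which implies the matching lower bound on $\kappa_n$. Fix $\varepsilon\in\,]0,1[$ and put $a=\sqrt{2(\log n)/n}$. Choose a smooth function $\omega$ from the unit sphere to $[0,1]$, invariant under permutations and sign changes of the coordinates, with

$$\omega(x)=1\ \text{ if }\max_i|x_i|\le(1+\varepsilon)a,\qquad\omega(x)=0\ \text{ if }\max_i|x_i|\ge(1+2\varepsilon)a .$$

A harmonic quadratic form averages to zero under these symmetries. Thus $\omega$ is orthogonal to the spherical harmonics of degree two, which form the kernel of $\Delta_S+2n$, where $\Delta_S$ is the spherical Laplacian. The equation $(\Delta_S+2n)v=\omega$ therefore has a smooth solution. Its extension $u\in\mathcal Q_n$ satisfies $\Delta u(x)=\omega(x/|x|)$.

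Use the frame $(e_i)$. The probability that $\max|Z_i|>(1+\varepsilon/2)\sqrt{2\log n}$ is at most $2n^{-\varepsilon}$. The probability that $|Z|<\sqrt n\,(1+\varepsilon/2)/(1+\varepsilon)$ is $O(1/n)$. Hence $\eta(0)=1-O(n^{-\varepsilon})$, and $\eta(0)-\eta(r)\ge-O(n^{-\varepsilon})$ for all $r$.

Let $r\ge\rho:=(1+3\varepsilon)a$, and condition on $Y=\sqrt n\,e_i$. The $i$th coordinate of $X_r$ is at least $(1+3\varepsilon)\sqrt{2\log n}-|Z_i|$. Moreover,

$$\big||X_r|^2-n\big|\le\sqrt n\,|Z_i|+\big||Z|^2-n\big| ,$$

so $|X_r|^2/n\to1$ in probability, uniformly in $r$. It follows that $\eta(r)\to0$ uniformly for $r\ge\rho$. Lemma 2.1 now gives

$$2\sum_iu(e_i)\ge(1-o(1))(\rho^{-2}-1)-O(n^{1-\varepsilon})-3\sqrt n=\frac{1-o(1)}{(1+3\varepsilon)^2}\cdot\frac n{2\log n}.$$

As $\varepsilon$ is arbitrary, (2.2) follows. □

## 3. Second-Order Optimality Conditions for $C^{1,1}$ Problems

Consider the problem

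$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (i\in\mathcal I),\qquad h_j(x)=0\ \ (j\in\mathcal J), \tag{C}$$

with finitely many constraints and all data in $C^{1,1}(\mathbb R^p)$. Let $x_0$ be a local minimum and $(\lambda,\mu)$ a Kuhn-Tucker multiplier. Thus $\lambda_i\ge0$, $\lambda_ig_i(x_0)=0$, and the Lagrangian $L=f+\sum\lambda_ig_i+\sum\mu_jh_j$ satisfies $\nabla L(x_0)=0$. We write $\mathcal H=\partial^2L(x_0)$.

As in [9], $G(\lambda)$ is the set of feasible points at which $g_i=0$ whenever $\lambda_i>0$, and $T_\lambda$ is its Bouligand tangent cone at $x_0$. Since $L=f$ on $G(\lambda)$,

$$L(x)\ge L(x_0)\quad\text{for all } x\in G(\lambda)\text{ near }x_0 . \tag{3.1}$$

**Definition 3.1.** A cone $K$ is *simultaneously tangent* to $G(\lambda)$ at $x_0$ if there is a sequence $t_j\to0^+$ such that $\operatorname{dist}(x_0+t_jd,G(\lambda))=o(t_j)$ for each $d\in K$.

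Such a cone lies in $T_\lambda$. The cone $T_\lambda$ lies in turn in the critical cone

$$C_\lambda=\left\{d\ \middle|\ \begin{array}{ll}\langle\nabla g_i(x_0),d\rangle=0&\text{if }\lambda_i>0,\\ \langle\nabla g_i(x_0),d\rangle\le0&\text{if }\lambda_i=0=g_i(x_0),\\ \langle\nabla h_j(x_0),d\rangle=0&\text{for all }j\end{array}\right\}.$$

Suppose that the system defining $G(\lambda)$ has a *local error bound*: near $x_0$, the distance to $G(\lambda)$ is at most a constant times the violation of that system. For $d\in C_\lambda$ the violation at $x_0+td$ is $o(t)$. Hence $C_\lambda=T_\lambda$, and this cone is simultaneously tangent. The error bound holds, in particular, if the active gradients are linearly independent or if the constraints are affine.

In the constructions below we minimize a function $f$ with $\nabla f(0)=0$ over a closed set $G\ni0$. This is a problem of the form (C), because $G=\{g\le0\}$ for some nonnegative $C^\infty$ function $g$. Zero is a Kuhn-Tucker multiplier, for which $L=f$ and $G(0)=G$. If $G$ is a polyhedral cone, linear inequalities may be used instead.

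### 3.1. *The Generalized Hessians That Occur at a Minimum*

**Theorem 3.1.** *Let $x_0$ be a local minimum of* (C), *let $(\lambda,\mu)$ be a Kuhn-Tucker multiplier, and let $K$ be simultaneously tangent to $G(\lambda)$ at $x_0$. Then there is $u\in\mathcal Q_p$ such that*

$$\nabla^2u\in\mathcal H\ \text{ almost everywhere},\qquad u\ge0\ \text{ on }K. \tag{3.2}$$

*Conversely, let $K$ be a closed cone and $\mathcal H$ a compact convex set of symmetric matrices for which such a $u$ exists. Then there is $f\in C^{1,1}(\mathbb R^p)$ with $f(0)=0$, $\nabla f(0)=0$, $\partial^2f(0)=\mathcal H$ and $f>0$ on $K\setminus\{0\}$.*

*Proof.* Let $\mathcal U$ be the set of all $u\in C^{1,1}(\mathbb R^p)$, homogeneous or not, that satisfy (3.2), $u(0)=0$ and $\nabla u(0)=0$. It is convex. The inclusion $\nabla^2u\in\mathcal H$ amounts to countably many linear inequalities, and these pass to limits in the sense of distributions. By the Arzelà-Ascoli theorem, $\mathcal U$ is therefore compact for locally uniform $C^1$ convergence.

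To see that $\mathcal U$ is nonempty, put

$$u_j(x)=t_j^{-2}\big(L(x_0+t_jx)-L(x_0)\big).$$

These functions vanish at $0$ together with their gradients. By the definition of $\mathcal H$, the distance from $\nabla^2u_j(x)$ to $\mathcal H$ tends to zero uniformly on bounded sets, at the points where the Hessian exists. So a subsequence converges locally in $C^1$ to a function $u_\infty$ with $\nabla^2u_\infty\in\mathcal H$ almost everywhere. For $d\in K$ there are $d_j\to d$ with $x_0+t_jd_j\in G(\lambda)$, and (3.1) gives $u_\infty(d)\ge0$. Thus $u_\infty\in\mathcal U$.

The maps $u\mapsto t^{-2}u(t\,\cdot)$, $t>0$, are continuous, linear and commuting, and they preserve $\mathcal U$. By the Markov-Kakutani theorem they have a common fixed point in $\mathcal U$. This point belongs to $\mathcal Q_p$.

For the converse, choose a sequence $(A_j)_{j\ge1}$ in $\mathcal H$ that has every point of $\mathcal H$ as a cluster point. The balls $B_j$ with centers $a_j=4^{-j}e_1$ and radii $|a_j|^2$ are disjoint. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,-1]$ and to $0$ on $[0,\infty[$, and set

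$$\chi_j(x)=\chi\Big(\frac1j\log\frac{|x-a_j|}{|a_j|^2}\Big),\qquad\chi_j(a_j)=1 .$$

The derivatives of $\chi_j$ of order $l=1,2$ are $O(j^{-1}|x-a_j|^{-l})$.

Let $\pi_j$ be the quadratic polynomial with Hessian $A_j$ that has the same value and gradient as $u$ at $a_j$. Then $\pi_j-u=O(|x-a_j|^2)$ and $\nabla(\pi_j-u)=O(|x-a_j|)$, uniformly in $j$. Define

$$f=u+\sum_j\chi_j(\pi_j-u)+C|x|^4 .$$

The terms of the series have disjoint supports and uniformly bounded Hessians, and the series converges in $C^1$. So $f\in C^{1,1}$. The sum of the series is $O(|x|^4)$, so $f\ge u+|x|^4$ if $C$ is large.

Almost everywhere on $B_j$,

$$\nabla^2f=(1-\chi_j)\nabla^2u+\chi_jA_j+O(1/j),$$

and outside the balls $\nabla^2f=\nabla^2u+O(|x|^2)$. Applying (M) to closed neighborhoods of $\mathcal H$ gives $\partial^2f(0)\subset\mathcal H$. Equality holds because $\nabla^2f(a_j)-A_j\to0$. □

*Remark 3.1.* By (M) and Euler's identity, every $A\in\partial^2u(d)$ belongs to $\mathcal H$ and satisfies $Ad=\nabla u(d)$ and $\langle Ad,d\rangle=2u(d)$. So (3.2) implies (1.1) on $K$, and it adds that the matrices for different directions come from one homogeneous function. By the converse, no stronger necessary condition can be stated in terms of $\mathcal H$ and the closed cone $K$ alone.

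### 3.2. *One Matrix for All Directions*

**Definition 3.2.** For $\kappa\ge0$, the *$\kappa$-dilation* of $\mathcal H$ is

$$\mathcal H_\kappa=\{A_1+\kappa(A_1-A_2)\mid A_1,A_2\in\mathcal H\}=\mathcal H+\kappa(\mathcal H-\mathcal H).$$

The *lineality space* of a cone $K$ is the largest subspace $N$ with $K+N\subset K$. The *reduced dimension* of $K$ is $\dim\operatorname{span}K-\dim N$.

The set $\mathcal H_\kappa$ is compact and convex, and it lies in the affine hull of $\mathcal H$. For $C^2$ data it consists of the Hessian of the Lagrangian alone. Our main result is the following.

**Theorem 3.2.** *Let $x_0$ be a local minimum of* (C) *and $(\lambda,\mu)$ a Kuhn-Tucker multiplier. Let $K$ be a cone of reduced dimension at most $k$ that is simultaneously tangent to $G(\lambda)$ at $x_0$. Then there are $A_1,A_2\in\partial^2L(x_0)$ such that $A=A_1+\kappa_k(A_1-A_2)$ satisfies*

$$\langle Ad,d\rangle\ge0\quad\text{for all }d\in K .$$

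*Proof.* Suppose that $\mathcal H_{\kappa_k}$ misses the closed convex cone of matrices copositive on $K$. Strict separation gives a matrix $B$ in the dual cone with $\langle A,B\rangle<0$ for all $A\in\mathcal H_{\kappa_k}$. The dual cone is the closure of the set of finite sums $\sum d_id_i^T$ with $d_i\in K$. Since $\mathcal H_{\kappa_k}$ is compact, we may assume that $B$ is such a sum.

Let $\alpha$ and $\beta$ be the minimum and the maximum of $\langle\cdot,B\rangle$ on $\mathcal H$. Then $B\ne0$ and

$$\beta+\kappa_k(\beta-\alpha)<0 . \tag{3.3}$$

Write $B=SS^T$ with $S$ injective. The range of $S$ is the span of the $d_i$. Let $N$ be the lineality space of $K$. After an orthogonal change of variables, the domain of $S$ is $\mathbb R^n\times\mathbb R^l$ and $S^{-1}(N)=\{0\}\times\mathbb R^l$. Here $n\le k$, because $S$ embeds $\mathbb R^n$ in $(\operatorname{span}K)/N$.

Write $d_i=S(y_i,z_i)$. Injectivity of $S$ gives $\sum(y_i,z_i)(y_i,z_i)^T=I$. In particular, if $n\ge1$, the nonzero $y_i$ form a frame of $\mathbb R^n$.

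Take $u$ from Thm. 3.1 and put $w=u\circ S\in\mathcal Q_{n+l}$. For a mollification $\tilde u$ of $u$, the Laplacian of $\tilde u\circ S$ is $\langle(\nabla^2\tilde u)\circ S,B\rangle$, which lies in $[\alpha,\beta]$ by (M). Also $S(ty_i,z)\in td_i+N\subset K$ for $t\ge0$. Hence

$$\alpha\le\Delta w\le\beta\ \text{ a.e.},\qquad w(ty_i,z)\ge0\quad(t\ge0,\ z\in\mathbb R^l). \tag{3.4}$$

Let $Z$ and $Z'$ be independent standard Gaussian vectors in $\mathbb R^n$ and $\mathbb R^l$. If $n=0$, then $w\ge0$, and (2.4) with $\nu=0$ gives $\beta\ge E\,\Delta w(Z')=2E\,w(Z')\ge0$. This contradicts (3.3).

If $n\ge1$, we average out the variable $z$. The function $y\mapsto E\,w(|Z|y,Z')$ has a Lipschitz gradient, so there is $v\in\mathcal Q_n$ with

$$v(y)=\frac1n\,E\,w(|Z|y,Z')\quad\text{for }|y|=1 .$$

By (3.4), $v(y_i)\ge0$ for every $i$. For each $\psi\in\mathcal Q_n$ we have

$$E[\psi(Z)\Delta v(Z)]=E[v(Z)\Delta\psi(Z)]=E[w(Z,Z')\Delta\psi(Z)]=E[\psi(Z)\Delta w(Z,Z')].$$

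The first and last equalities are (2.4) in $\mathbb R^n$ and in $\mathbb R^{n+l}$. The middle one holds because $\Delta\psi(Z)$ depends only on $Z/|Z|$, which is independent of $(|Z|,Z')$, and because $E|Z|^2=n$.

For $\psi\ge0$, the last expectation lies between $\alpha E\psi(Z)$ and $\beta E\psi(Z)$. The restriction of $\psi$ to the sphere may be any nonnegative smooth function, and $\Delta v$ is homogeneous of degree zero. Therefore $\alpha\le\Delta v\le\beta$ almost everywhere. Definition 2.1 now gives

$$0\le2\sum_iv(y_i)\le\beta+\kappa_n(\beta-\alpha)\le\beta+\kappa_k(\beta-\alpha),$$

which contradicts (3.3). □

**Corollary 3.1.** *Let $x_0$ be a local minimum of* (C) *with Kuhn-Tucker multiplier $(\lambda,\mu)$. Assume that the active gradients are linearly independent or, more generally, that the system defining $G(\lambda)$ has a local error bound. Let $k$ be the number of indices $i$ with $\lambda_i=0=g_i(x_0)$. Then some matrix of $\mathcal H_{\kappa_k}$ is copositive on the whole critical cone $C_\lambda$.*

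*Proof.* The cone $C_\lambda$ is simultaneously tangent. It is cut out of a subspace by $k$ linear inequalities, so its reduced dimension is at most $k$. □

*Remark 3.2.* The necessary conditions above use only (3.1) and $\nabla L(x_0)=0$. They remain true for a Fritz John multiplier, with $\lambda_0f$ in place of $f$ in the Lagrangian.

### 3.3. *Sharpness of the Conditions*

**Theorem 3.3.** (i) *Let $k\ge2$ and $0\le\kappa<\kappa_k$. There are a problem in $\mathbb R^k$ and a cone $K$ satisfying the assumptions of Thm. 3.2 for which no matrix of $\mathcal H_\kappa$ is copositive on $K$.*

(ii) *Let $0<\varepsilon<1$ and $\kappa=(1-\varepsilon)k/(2\log k)$. For all large $k$, the same happens for a problem whose constraints are $x\ge0$, with a strict global minimum at $0$ and $K=C_\lambda=\mathbb R^k_+$.*

*Proof.* In both cases there are $u\in\mathcal Q_k$ with $\alpha\le\Delta u\le\beta$ and a reduced frame $(d_i)$ such that

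$$2\sum_iu(d_i)>\beta+\kappa(\beta-\alpha).$$

In case (i) this follows from the definition of $\kappa_k$. In case (ii) it follows from (2.2), applied with $\varepsilon/2$, and the frame is $(e_i)$.

The matrices $d_id_i^T$ are linearly independent. So we can choose a symmetric matrix $Q$ for which each $\langle Qd_i,d_i\rangle$ is slightly smaller than $2u(d_i)$, and

$$\operatorname{tr}Q=\sum_i\langle Qd_i,d_i\rangle>\beta+\kappa(\beta-\alpha).$$

The function $f(x)=u(x)-\frac12\langle Qx,x\rangle$ is positive at every $d_i$. Thus $0$ is its strict minimum on $K=\bigcup_i\mathbb R_+d_i$, and this cone is simultaneously tangent to itself.

By (M), the traces of the matrices of $\mathcal H=\partial^2f(0)$ lie in $[\alpha-\operatorname{tr}Q,\ \beta-\operatorname{tr}Q]$. Every $A\in\mathcal H_\kappa$ therefore satisfies

$$\sum_i\langle Ad_i,d_i\rangle=\operatorname{tr}A\le\beta+\kappa(\beta-\alpha)-\operatorname{tr}Q<0 .$$

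This proves (i).

For (ii), add $C\sum_{i<j}x_ix_j$ to $f$, which changes no trace. On the unit simplex the added term is positive except at the vertices, and $f$ is positive near the vertices. For large $C$, the new function is thus positive on $\mathbb R^k_+\setminus\{0\}$. Its gradient vanishes at $0$, so the multiplier is zero and $C_\lambda=\mathbb R^k_+$. The same trace inequality completes the proof. □

We finally show that, without a tangency assumption, (1.1) is all that can be said about the pair $(\mathcal H,T_\lambda)$.

**Proposition 3.1.** *Let $T$ be a closed cone in $\mathbb R^p$ and $\mathcal H$ a nonempty compact convex set of symmetric matrices, with $\max_{A\in\mathcal H}\langle Ad,d\rangle\ge0$ for all $d\in T$. Then there is a problem* (C) *with a strict minimum at $0$ and with the multiplier zero, for which $T_\lambda=T$ and $\partial^2L(0)=\mathcal H$.*

*Proof.* Assume first that $T\ne\{0\}$. Choose unit vectors $d_j\in T$ that cluster at every unit vector of $T$, and matrices $A_j\in\mathcal H$ with $\langle A_jd_j,d_j\rangle\ge0$. By running more and more slowly along segments of $\mathcal H$, we obtain a smooth curve $A:\mathbb R\to\mathcal H$ with the following properties:

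- $A'(s)$ and $A''(s)$ tend to zero as $s\to+\infty$;
- every point of $\mathcal H$ is a cluster point of $A(s)$ as $s\to+\infty$;
- $A(s_j)=A_j$ for some sequence $s_j\to+\infty$.

Put $f(0)=0$ and

$$f(x)=\tfrac12\langle A(-\log|x|)x,x\rangle+|x|^4\qquad(x\ne0). \tag{3.5}$$

As $x\to0$, we have $\nabla f(x)=O(|x|)$ and $\nabla^2f(x)=A(-\log|x|)+o(1)$. Hence $f\in C^{1,1}$ and $\partial^2f(0)=\mathcal H$.

The closed set $G=\{0\}\cup\{e^{-s_j}d_j\mid j\ge1\}$ has tangent cone $T$ at $0$, and $f>0$ on $G\setminus\{0\}$. If $T=\{0\}$, omit the last requirement on the curve and take $G=\{0\}$. □

*Example 3.1.* Let $T=\mathbb R^3_+$, and let $\mathcal H$ be the convex hull of the matrices of the three forms

$$(x_1+x_2+x_3)^2-4x_i^2,\qquad i=1,2,3 .$$

At a nonzero point of $T$, the form indexed by a smallest coordinate is positive, so (1.1) holds. But every matrix in the affine hull of $\mathcal H$ has trace $-1$, so none is copositive on $T$. By Prop. 3.1, Thm. 3.2 cannot hold for an arbitrary cone $T_\lambda$, whatever the dilation constant.

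Now take a function (3.5) built from this $\mathcal H$, and minimize it subject to $x\ge0$. The origin is a Kuhn-Tucker point with linearly independent active gradients, and it passes the test (1.1). It also passes the test of [2, Thm. 3.5], because $f$ is smooth off the origin and every matrix of $\mathcal H$ is a limit of its Hessians. Cor. 3.1 shows, from $\mathcal H$ alone, that the origin is not a local minimum.

*Remark 3.3.* The constant $\kappa_k$ is optimal for each $k$ when all cones are allowed. Under linear independence of the active gradients, we have proved only that it is asymptotically optimal. We do not know a closed form for $\kappa_k$ when $k\ge3$.
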